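# A Single Run Can Certify Its Own Bootstrap: Randomized Ensembles and Arbitrary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the bootstrap usually rest on hypotheses that the user cannot check. For the algorithmic variance of a random forest, the guarantee of Lopes (2019) assumes a "first-order model", and its conclusion can fail outside that model. We prove that such hypotheses can be replaced by a check on the one observed sample: regress the resampled values of the statistic on the resampling counts, and require that the residuals be small and that no coefficient dominate. For every symmetric statistic, every distribution and every sample size, a sample that passes this check recovers a nonrandom influence function, variance and center, and the normal interval is valid for that center. All errors are bounded by a power of the tolerance. For voting ensembles, one more observable condition identifies the center and variance with the true mean and algorithmic variance, and implies the central limit theorem itself. Finally, for a nondegenerate sequence of ensembles, the check passes with probability tending to one if and only if some method can estimate the centered law of the error rate consistently under local perturbations.

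## 1. Introduction

Bagging and random forests (Breiman, 2001) are randomized algorithms. Two runs on the same training set produce different ensembles, so the test error $\mathrm{Err}_t$ of an ensemble of $t$ classifiers is random even when the data are fixed. Lopes (2019) proposed to measure these fluctuations from one run, by resampling the trained classifiers, and to stop training once the estimated standard deviation is small.

The consistency theorem for that method is proved in a first-order model, in which one uniform random variable drives the votes of a classifier at all test points. Actual forests are not built this way, and the model cannot simply be dropped. Example 1 below is driven by two uniform variables, satisfies the theorem's other hypothesis, and has a non-normal limit. A weaker model would leave the user with the same difficulty of knowing whether it holds.

We show that the run itself can supply the missing hypothesis. If the statistic is nearly linear over the resamples of the observed run, then the resampling standard error can be trusted, whatever mechanism produced the run.

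### 1.1. Contributions and related work

Theorem 3.1 concerns an arbitrary symmetric statistic of i.i.d. inputs, resampled by Efron's bootstrap or by subsampling a fixed fraction. It assumes no smoothness, stability, moments or limit law. Theorem 3.2 strengthens the conclusion for voting ensembles, with any base learner, any test distribution and any fixed number of classes. Theorem 3.3 shows that the check rejects only those nondegenerate ensembles for which every method fails.

**Source of difficulty.** These statements do not follow from a law of large numbers. The resamples may each use 99% of the sample, and averages over them need not be close to their population counterparts. Moreover, the check may pass on only a small fraction of samples, and each of those could seemingly have its own linear approximation. We show that overlapping samples have matching approximations, and that most pairs of passing samples are joined by short chains of overlapping, passing samples. The local approximations can then be assembled into a single influence function.

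**Related work.** For classification ensembles, Lopes (2020) and Cannings and Samworth (2017) bound the bias and variance in the binary case. Lopes, Wu and Lee (2020) analyze the bootstrap for regression ensembles under squared loss.

For general statistics, the link between linearity, normality and resampling is classical (Hartigan, 1975; van Zwet, 1984; Shao and Wu, 1989). Austern and Syrgkanis (2020) go beyond normal limits under bounds on derivatives. In these works the hypotheses concern the population. Subsampling (Politis and Romano, 1994) and the diagnostic of Kleiner et al. (2013) use subsamples much smaller than the sample. Other diagnostics include those of Beran (1997), Canty et al. (2006) and Cavaliere, Fanelli and Georgiev (2025). We know of no earlier diagnostic whose guarantee is uniform over all statistics and distributions when the resample size is comparable to the sample size. In that regime, Kim and Barber (2023) and Luo and Barber (2024) show that black-box tests of stability and of expected risk have little power. Example 2 explains why our results are compatible with theirs.

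Several ingredients are borrowed. Regression on resampling counts appears in Efron (1990) and in the "datamodels" of Ilyas et al. (2022). Assembling overlapping local views is the theme of direct product testing (Dinur and Goldenberg, 2008), where reverse hypercontractivity has also been used (Dinur and Livni Navon, 2017). Lemma D.2 is a several-set form of an inequality of Mossel, Oleszkiewicz and Sen (2013). The use of local perturbations to force smoothness follows van der Vaart (1991) and Hirano and Porter (2012).

### 1.2. Background and setup

**Pools and resamples.** A *pool* is a vector $\xi=(\xi_1,\dots,\xi_N)$ of i.i.d. draws from a law $P$ on a measurable space $\Omega$. A *statistic* is a symmetric measurable function $T:\Omega^t\to\mathbb R$. Put $p=t/N$ and fix $p_0\in(0,1/8]$. A *resample* $S$ consists of $t$ indices drawn uniformly from $[N]=\{1,\dots,N\}$ in one of two ways:

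- without replacement, where $p_0\le p\le1-p_0$;
- with replacement, where $p_0\le p\le1$. Efron's bootstrap is the case $p=1$.

We write $T_S=T((\xi_i)_{i\in S})$. Sums over $S$ count multiplicity, and $\mathbb P_S,\mathbb E_S$ refer to $S$ with the pool held fixed.

**Randomized ensembles.** Identify the $k\ge2$ labels with the standard basis of $\mathbb R^k$. As in Lopes (2019), the classifiers are $Q_i(x)=g(x,\mathcal D,\xi_i)$ for a measurable function $g$. The training set $\mathcal D$ is fixed and is suppressed from now on. Let $\bar Q_t=\frac1t\sum_{i\le t}Q_i$ and $\vartheta(x)=\mathbb EQ_1(x)$.

**Error rate and algorithmic variance.** Let $I_{x,y}$ indicate that $y$ is not the unique plurality label among $Q_1(x),\dots,Q_t(x)$. For a test distribution $\nu$, define
$$\mathrm{Err}_t=\int I_{x,y}\,d\nu(x,y),\qquad \sigma_t^2=\operatorname{var}(\mathrm{Err}_t).$$
When $\sigma_t>0$, the share of the variance missed by the best additive approximation is
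$$\Lambda_t=1-t\operatorname{var}\big(\mathbb E[\mathrm{Err}_t\mid\xi_1]\big)/\sigma_t^2 .$$

**Outline.** Section 2 describes the check and Section 3 states the theorems. Section 4 discusses their use and limitations, and Section 5 gives examples. The proofs are in the appendices.

## 2. Method

A *fit* is a pair $(a,b)\in\mathbb R\times\mathbb R^N$ with $\sum_ib_i=0$ and $b\ne0$. It predicts $T_S$ by $a+\sum_{i\in S}b_i$. Its standard error is
$$\hat\sigma=\sqrt p\,\|b\|,$$
where $\|\cdot\|$ is the Euclidean norm. A natural choice is the *least squares fit*, which minimizes $\mathbb E_S(T_S-a-\sum_{i\in S}b_i)^2$.

**Definition 1.** A fit is *$\eta$-certified* at the pool $\xi$ if
$$\mathbb P_S\Big(\big|T_S-a-\textstyle\sum_{i\in S}b_i\big|>\eta\|b\|\Big)\le\eta \tag{C1}$$
and
$$\max_i|b_i|\le\eta\|b\|. \tag{C2}$$

For ensembles we also measure the mass of test points whose vote is unsettled. Let $m(v)$ be the largest coordinate of $v\in\mathbb R^k$ minus the second largest, and put
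$$\hat W=\int e^{-\sqrt N\,m(\bar Q_N(x))}\,d\nu,\qquad W=\int e^{-\sqrt N\,m(\vartheta(x))}\,d\nu .$$
Given $K\ge1$, the third condition is
$$\hat W\le K\hat\sigma. \tag{C3}$$

**Algorithm 1 (Certified standard error).**

1. Compute a fit in any way, for instance by least squares on a batch of resamples.
2. Draw $B=\lceil\eta^{-1}\log(1/\eta)\rceil$ new resamples.
3. Accept if (C2) holds and all $B$ absolute residuals are at most $\eta\|b\|$. For an ensemble, also require (C3).

**Return:** $a$ and $\hat\sigma$ upon acceptance, and "not certified" otherwise.

**Remark.** A fit that violates (C1) is accepted with probability at most $(1-\eta)^B\le\eta$. The guarantees below therefore cover this finite algorithm, including its Monte Carlo error, after $\eta$ is added to the error probabilities.

## 3. Main results

### 3.1. Arbitrary statistics

For a function $\psi$ on $\Omega$, write $\psi(\xi)=(\psi(\xi_1),\dots,\psi(\xi_N))$. Let $\Phi$ be the standard normal distribution function.

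**Theorem 3.1 (Certification from one sample).** *There are $C,c>0$, depending only on $p_0$, such that the following holds for both resampling schemes and every $T,P,N,t$ and $\eta\in(0,1)$. Put $\delta=C\eta^c$, and let $A$ be the event that an $\eta$-certified fit exists.*

*Either $\mathbb P(A)\le\delta$, or there are nonrandom $\mu\in\mathbb R$, $\sigma>0$ and $\psi:\Omega\to\mathbb R$, with*
$$\mathbb E\psi(\xi_1)=0,\qquad t\,\mathbb E\psi(\xi_1)^2=\sigma^2,\qquad\|\psi\|_\infty\le\delta\sigma,$$
*such that, outside an event of probability at most $\delta$, every $\eta$-certified fit satisfies*
$$\Big|a-\mu-p\sum_{i=1}^N\psi(\xi_i)\Big|+\|b-\psi(\xi)\|+|\hat\sigma-\sigma|\le\delta\sigma. \tag{3.1}$$
*In both cases (with $\mu$ arbitrary in the first), every rule for choosing the fit satisfies, for all $z>0$,*
$$\mathbb P\big(\text{the fit is }\eta\text{-certified and }|a-\mu|>z\sqrt p\,\hat\sigma\big)\le2\Phi(-z)+\delta. \tag{3.2}$$

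**Remarks.** The objects $\mu,\sigma,\psi$ do not depend on the pool or on the fitting rule. Thus independent runs that pass the check estimate the same center, and their standard errors describe how much they disagree. For Efron's bootstrap, $a$ may be replaced in (3.2) by the observed value $T(\xi)$, provided that one also checks $|T(\xi)-a|\le\eta\|b\|$.

The number $\mu$ is the center of the runs that pass. For an arbitrary statistic it need not be the mean or median of $T$ (Example 2). For ensembles, this qualification can be removed.

### 3.2. Voting ensembles

For the rest of this section, $T=\mathrm{Err}_t$ and resampling is without replacement. Thus $N$ classifiers are trained in order to assess an ensemble of size $t$, and $N=\lceil1.01\,t\rceil$ is allowed. Let $F_t$ be the distribution function of $\mathrm{Err}_t-\mathbb E\,\mathrm{Err}_t$.

**Theorem 3.2 (Ensembles without a model).** *There are $C,c>0$, depending only on $p_0$ and $k$, such that the following holds for every ensemble, every $\nu,N,t$, every $\eta\in(0,1)$ and $K\ge1$, and every rule for choosing the fit. Put $\delta=CK\eta^c$, and let $\mathcal C$ be the event that (C1)–(C3) hold. Outside an event of probability at most $\delta$, the occurrence of $\mathcal C$ implies that $\sigma_t>0$ and*
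$$\Big|\frac{\hat\sigma}{\sigma_t}-1\Big|\le\delta,\qquad\Lambda_t\le\delta,\qquad\sup_z\big|F_t(z)-\Phi(z/\hat\sigma)\big|\le\delta. \tag{3.3}$$
*Moreover, for all $z>0$,*
$$\mathbb P\big(\mathcal C\text{ and }|\mathrm{Err}_t-\mathbb E\,\mathrm{Err}_t|>z\hat\sigma\big)\le2\Phi(-z)+\delta. \tag{3.4}$$

The conclusions (3.3) concern all possible runs of the algorithm, while the hypothesis concerns only the observed run. Since the theorem is non-asymptotic, it applies to actual forests, for which the set of possible trees may be finite and $\vartheta(X)$ need not have a density.

### 3.3. The check is necessary

Consider a sequence of problems indexed by $N\to\infty$, with $k$ and $p_0$ fixed. Everything else, including the training set, may change with $N$.

A *local perturbation* replaces $P$ by $(1+h/\sqrt N)P$, where $h=h_N$ has mean zero and is bounded uniformly in $N$. It slightly changes the probabilities with which the classifiers are generated. Call an estimator of the centered law of $\mathrm{Err}_t$ *locally consistent* if, under every local perturbation, its bounded Lipschitz distance from the centered law under that perturbation tends to zero in probability. Here both laws are rescaled by the unperturbed value of $1/\sigma_t$.

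**Theorem 3.3 (Characterization).** *Suppose that $\liminf\sigma_t/W>0$. The following are equivalent.*

*(a) Some estimator is locally consistent.*

*(b) $\Lambda_t\to0$.*

*(c) For every fixed $\eta>0$, the least squares fit is $\eta$-certified with probability tending to one, and $\hat W/\hat\sigma$ is bounded in probability.*

*(d) For some fixed $K$ and some $\eta_N\to0$, there are fits satisfying (C1)–(C3) with probability bounded away from zero for all large $N$.*

*When these hold, $(\mathrm{Err}_t-\mathbb E\,\mathrm{Err}_t)/\sigma_t$ is asymptotically standard normal, and the least squares estimator $N(0,\hat\sigma^2)$ is locally consistent.*

**Remarks.** We always have $\sigma_t\le CW$ by Lemma D.4, so the hypothesis says that this bound has the right order. Assumption 1 of Lopes (2019) requires $\vartheta(X)$ to have a continuous density with bounded continuous gradient within each class. For a fixed ensemble it gives $W=O(N^{-1/2})$, and our hypothesis then follows from $\liminf t\sigma_t^2>0$.

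Under that assumption and the first-order model, with nonzero limiting variance, (b) follows from the Hadamard differentiability proved by Lopes, the delta method and the fourth moment bound in Lemma D.4. Hence the check passes in that setting.

## 4. Practical considerations

**Stopping rule.** By (3.4), the probability that a run is certified while $|\mathrm{Err}_t-\mathbb E\,\mathrm{Err}_t|>3\hat\sigma$ is at most $0.0027+\delta$. This is a joint probability, and is not conditional on certification.

To compare with the error $\mathrm{err}_\infty$ of an infinite ensemble, one must add the bias, which the check does not measure. Under Assumption 1 alone, the bias of a fixed ensemble is $o(t^{-1/2})$. Indeed, Lopes shows that every ensemble has the same mean error as its first-order model. In that model $\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty)$ has a centered normal limit, and Lemma D.4 supplies uniform integrability.

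**Computation.** For ensembles, Algorithm 1 only recounts stored votes. It fits $N$ coefficients, however, so it needs more resamples than an uncertified variance estimate. Like the theory in Lopes (2019), our results treat $\nu$ as given. They apply exactly to the empirical law of a hold-out set, but do not bound the difference between hold-out and population error.

**Size of the constants.** The exponent $c$ produced by our proof is very small. The theorems show that one tolerance works simultaneously for all problems, but they do not provide a numerically useful value of it.

## 5. Examples

**Example 1 (The first-order model cannot be dropped).** Use the labels 0 and 1. Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ with $\mathbb P(Y=1)=3/4$. Let $\xi_i=(U_i,U_i')$ be a pair of independent uniform variables. Classifier $i$ predicts $1\{U_i\le x\}$ when $x>1/2$, and $1\{U_i'\le x\}$ otherwise. The probability of a vote for 1 at $x$ is $x$, so Assumption 1 holds.

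For odd $t$, let $M,M'$ be the two sample medians. Then
$$\mathrm{Err}_t=\tfrac12+\tfrac12\big[(M-\tfrac12)_+-(\tfrac12-M')_+\big].$$
Hence $\sqrt t(\mathrm{Err}_t-\frac12)$ converges in law to $(Z_+-Z'_+)/4$, with $Z,Z'$ independent standard normals. This limit is nondegenerate and not normal. By Theorem 3.3, no estimator is locally consistent.

**Example 2 (The center of an arbitrary statistic).** Let $\xi_i=(u_i,v_i)$, where $u_i$ is a random sign and $v_i$ is an independent Bernoulli$(1/t)$ variable. Put
$$T=t^{-1/2}\sum_{i\le t}u_i+M\max_{i\le t}v_i.$$
With probability about $e^{-1/p}$, all $v_i$ in the pool vanish. For large $N$ the check then typically passes, and the pool's resamples reveal nothing about $M$. Yet the mean and median of $T$ grow with $M$. Unseen rare inputs of this kind underlie the impossibility results cited above. Theorem 3.2 escapes them because one classifier can change only nearly tied votes.

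**Example 3 (A power of $\eta$ is unavoidable).** Let $u_i,v_i$ be independent random signs, and let
$$T=t^{-1/2}\sum_{i\le t}u_i+M\,1\Big\{\sum_{i\le t}v_i>0\Big\},$$
with $M$ large. Resample without replacement, and put $V=N^{-1/2}\sum_{i\le N}v_i$. As $N\to\infty$, a certified fit exists when $\Phi(-|V|\sqrt{p/(1-p)})<\eta$. Its center is $0$ or $M$ according to the sign of $V$. Each case has limiting probability $\eta^{(1-p)/p+o(1)}$ as $\eta\to0$. Thus $\delta$ cannot decay faster than a power of $\eta$, and the exponent must tend to zero as $p\to1$.

## 6. Conclusion

Approximate linearity is ordinarily assumed in order to justify resampling. We have shown that it is enough to observe it on one sample. For voting ensembles, this gives a guarantee for algorithmic variance with no model, and in the nondegenerate case it applies whenever any locally consistent method exists. The main question left open is the best exponent in Theorem 3.1.

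## Outline of appendices and notation

Appendices A, B and C prove Theorems 3.1, 3.2 and 3.3. They use four technical lemmas, which are proved independently in Appendix D.

**Notation.** The constants $C,c$ depend only on $p_0$, and on $k$ where ensembles are concerned. They may change from line to line. A number is *small* if it is at most $C\eta^c$. A random variable $Y$ is *small on* an event $E$ if $\mathbb P(E,\,|Y|>\varepsilon)\le\varepsilon$ for some small $\varepsilon$.

Theorems 3.1 and 3.2 are trivial when $\delta\ge1$, so we may take $\eta$ below any required constant. Since (C2) forces $N\ge\eta^{-2}$, we assume this inequality as well.

For $d\in\mathbb R^N$ and $R\subset[N]$, let $\bar d_R$ and $\|d\|_R$ be the mean and Euclidean norm of $(d_i)_{i\in R}$. We omit $R$ when $R=[N]$. If $\bar d=0$, then
$$\mathbb E_S\Big(\sum_{i\in S}d_i\Big)^2=\frac{Np(1-p)}{N-1}\|d\|^2\quad\text{or}\quad p\|d\|^2, \tag{1}$$
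without or with replacement, respectively. Both are at most $\|d\|^2$.

If $\psi$ is bounded with mean zero and $v^2=N\mathbb E\psi(\xi_1)^2$, then
$$\mathbb E\big[N\,\overline{\psi(\xi)}^{\,2}\big]\le\|\psi\|_\infty^2,\qquad\mathbb E\big(\|\psi(\xi)\|-v\big)^2\le\|\psi\|_\infty^2. \tag{2}$$
For $v>0$, the second bound follows from $|x-v|\le|x^2-v^2|/v$ and $\operatorname{var}\|\psi(\xi)\|^2\le\|\psi\|_\infty^2v^2$.

Call $R$ *large* if $|R|\ge(1-p_0/2)N$. For large $R$, define a resample $S_R$ inside $R$ as follows. Draw a resample conditionally on its having at most $(1-p_0)N$ distinct indices, and relabel these by a uniformly random injection into $R$. Without replacement, the conditioning event is certain. With replacement, it has probability at least $1/2$ by Chebyshev's inequality, since the number of distinct indices has mean at most $3N/4$ and variance at most $N$.

## Appendix A. Proof of Theorem 3.1

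### A.1. From overlapping pools to independent pools

For $\tau\in[0,1]$, a *$\tau$-pair* is a triple $(\xi,\xi',R)$ generated as follows. The set $R$ contains each index independently with probability $\tau$, and is independent of the pool $\xi$. The pool $\xi'$ agrees with $\xi$ on $R$ and has fresh draws elsewhere. The roles of $\xi$ and $\xi'$ are symmetric.

Conditioning a function of $\xi'$ on $\xi$ multiplies its Hoeffding component of degree $j$ by $\tau^j$. Therefore
$$|\operatorname{cov}(F(\xi),G(\xi'))|\le\tau\sqrt{\operatorname{var}F\operatorname{var}G}. \tag{A.1}$$

Put $L=\lceil8/p_0\rceil$ and $\rho=1-2/L$. In a $\rho$-pair, $R$ is large except with probability $C/N\le C\eta^2$.

**Proposition A.1.** *Let $A\subset\Omega^N$ be measurable. Let $d_R$, for $R\subset[N]$, be measurable pseudometrics on $A$ that are nondecreasing in $R$. If $d_R(\xi,\xi')$ is small on $\{\xi,\xi'\in A\}$ for a $\rho$-pair, then the same holds for a $\tau$-pair, uniformly in $\tau\in[0,1/2]$.*

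*If, in addition, $d_R(\xi,\xi')=|G(\xi)-G(\xi')|$ for a real function $G$, then $G-G_0$ is small on $A$ for some constant $G_0$.*

*Proof.* We build pools $\xi^0,\dots,\xi^L$, independently across coordinates. For each coordinate, choose a set of cuts in $\{1,\dots,L\}$. With probability $\tau$ there are no cuts. With probability $w=(1+\tau)/(L-1)$ all $L$ cuts are made. Otherwise there is one cut, placed uniformly. Start the coordinate with a draw from $P$, and at step $l$ redraw it if $l$ is a cut.

Each $l$ is a cut with probability $w+(1-\tau-w)/L=2/L$. Hence $(\xi^{l-1},\xi^l,R_l)$ is a $\rho$-pair, where $R_l$ is the set of coordinates not cut at $l$. If $H=\bigcap_lR_l$, then $(\xi^0,\xi^L,H)$ is a $\tau$-pair.

Let $\varepsilon$ be the small number in the hypothesis, and let
$$E=\{\xi^0,\xi^L\in A,\ d_H(\xi^0,\xi^L)>L\varepsilon\}.$$
If $E$ occurs and $\xi^1,\dots,\xi^{L-1}\in A$, then $d_{R_l}(\xi^{l-1},\xi^l)>\varepsilon$ for some $l$. So this joint event has probability at most $L\varepsilon$.

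Condition on $H$ and the values in those coordinates, and let $\beta$ be the conditional probability of $E$. Each event $\{\xi^l\in A\}$ has the same conditional probability as $\{\xi^0\in A\}$, which is at least $\beta$. For $i\notin H$, the $L$ objects
$$(\xi_i^0,\xi_i^L),\ \xi_i^1,\ \dots,\ \xi_i^{L-1}$$
have marginals $P\otimes P,P,\dots,P$. With probability at least $1/L$ all cuts are made, and they are then independent with these marginals. Lemma D.2, with $\theta=1/L$ and $\kappa=2L^4$, gives $\mathbb E\beta^{L\kappa}\le L\varepsilon$. By Jensen's inequality,
$$\mathbb P(E)\le(L\varepsilon)^{1/(L\kappa)},$$
which proves the first assertion.

For the second, take $\tau=0$ and assume $\mathbb P(A)>0$. By Fubini's theorem, some value $G_0$ satisfies
$$\mathbb P(A)\cdot\mathbb P(A,\,|G-G_0|>L\varepsilon)\le\mathbb P(E).$$
The second factor is at most the first, so it is at most $\sqrt{\mathbb P(E)}$. ∎

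### A.2. Choosing a symmetric fit

Now let $A$ be as in Theorem 3.1. Conditions (C1) and (C2) are semialgebraic in $(a,b)$ and the finite vector $(T_S)_S$. Hence $A$ is measurable, and a certified fit can be selected measurably on $A$ (van den Dries, 1998, Chapter 6).

A certified fit violates its residual bound at $S_{[N]}$ with probability at most $2\eta$. Lemma D.1 therefore shows that two certified fits at the same pool satisfy $|a-a'|+\|b-b'\|\le C\eta(\|b\|+\|b'\|)$. Consequently,
$$|a-a'|+\|b-b'\|\le C\eta\|b\|. \tag{A.2}$$

Apply the selection to all $N!$ reorderings of the pool, undo each reordering in $b$, and average the resulting fits. By (A.2), the average is within $C\eta\|b\|$ of every certified fit $(a,b)$. By (1) and Chebyshev's inequality, it is itself $C\sqrt\eta$-certified.

It suffices to prove (3.1) for this average. We now denote it by $(a,b)$ and denote its tolerance by $\eta$, which does not change the meaning of "small". Permuting the pool leaves $A$ and $a$ unchanged and permutes the coordinates of $b$. Write $s=\|b\|$.

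### A.3. Overlapping pools have matching fits

Let $(\xi,\xi',R)$ be a $\rho$-pair, and use primes for quantities evaluated at $\xi'$. We work on the event that $\xi,\xi'\in A$ and $R$ is large.

Given $\xi$ and $|R|$, the resample $S_R$ has the law of $S_{[N]}$. Thus, for $\xi\in A$, the conditional probability given $(\xi,R)$ that $S_R$ violates the residual bound has mean at most $2\eta$. By Markov's inequality, outside an event of probability $C\eta$ it is below $c_1/2$, where $c_1$ is the constant of Lemma D.1. The same holds at $\xi'$.

The two pools give the same value of $T_{S_R}$. So Lemma D.1, applied to $d=b-b'$, yields
$$|a-a'+t\bar d_R|+\|d-\bar d_R\|_R\le C\eta(s+s'). \tag{A.3}$$

Given $\xi\in A$, the sum $\sum_{i\in R}b_i$ has mean zero and variance at most $s^2$. Also, $\|b\|_R^2$ has mean $\rho s^2$ and variance at most $\sum_ib_i^4\le\eta^2s^4$. Outside a further event of probability $C\eta$, we therefore have
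$$\Big|\sum_{i\in R}b_i\Big|\le s/\sqrt\eta,\qquad\big|\|b\|_R-\sqrt\rho\,s\big|\le C\sqrt\eta\,s,$$
and likewise for $b'$. Since $N\ge\eta^{-2}$, the first bound and (A.3) give
$$\|b-b'\|_R\le C\sqrt\eta\,(s+s'). \tag{A.4}$$
The second bound then gives $|\log s-\log s'|\le C\sqrt\eta$.

By Proposition A.1, $\log(s/s_0)$ is small on $A$ for some constant $s_0>0$. Rescale $T$ so that $s_0=1$. Remove from $A$ the set, of small probability, on which $|\log s|$ exceeds its small bound. The remaining set, still called $A$, is permutation invariant. On it, $|s-1|$ is bounded by a small number, $s\le2$, and $|b_i|\le2\eta$.

### A.4. The influence function

Define
$$\psi_0(u)=\frac{\mathbb E[1_Ab_1\mid\xi_1=u]}{\mathbb P(A\mid\xi_1=u)},\qquad e_i(\xi)=1_A(\xi)\big(b_i-\psi_0(\xi_i)\big),$$
with $0/0=0$. Then $|\psi_0|\le2\eta$ and $|e_i|\le4\eta$. By symmetry, $\mathbb E[e_i\mid\xi_i]=0$ for every $i$. Subtracting a conditional mean reduces the second moment, so $\mathbb E\|e\|^2\le4$. We claim that $\|e\|$ is small on $A$.

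Let $(\xi,\xi',H)$ be a $\tau$-pair with $0<\tau\le1/2$. By (A.4), Proposition A.1 and the bound $\|b-b'\|\le4$, there is a small $\gamma$, not depending on $\tau$, such that
$$\mathbb E\big[1_A(\xi)1_A(\xi')\|b-b'\|_H^2\big]\le2\gamma .$$
When both pools lie in $A$ and $i\in H$, we have $b_i-b_i'=e_i-e_i'$. Expanding the square gives
$$\mathbb E\big[1_A(\xi')\|e\|_H^2\big]\le\gamma+\sum_i\mathbb E\big[1\{i\in H\}\,e_ie_i'\big]\le\gamma+4\tau^2. \tag{A.5}$$
For the last step, condition on $i\in H$ and on $\xi_i$, and apply (A.1) in the other coordinates. This bounds the $i$th term by $\tau^2\mathbb Ee_i^2$.

Given $\xi$, the variable $\|e\|_H^2$ has mean $\tau\|e\|^2$ and standard deviation at most $4\eta\|e\|$. Put $Y=\min(\|e\|^2,1)$, and note that $\mathbb EY\le\mathbb P(A)$. Using (A.1) again, the left side of (A.5) is at least
$$\tau\,\mathbb E[1_A(\xi')Y(\xi)]-8\eta\ \ge\ \tau\big((\mathbb EY)^2-\tau\big)-8\eta .$$
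Hence $(\mathbb EY)^2\le5\tau+(\gamma+8\eta)/\tau$. Taking $\tau=\sqrt{\gamma+8\eta}$ proves the claim.

### A.5. The center, and conclusion of the proof

Put $G=a-p\sum_i\psi_0(\xi_i)$. Since $\bar b=0$, on $A$ we have
$$a+t\bar b_R=G+t\,\overline{\psi_0(\xi)}_R+t(\bar e_R-\bar e).$$
For a $\rho$-pair, the middle term is the same at $\xi$ and $\xi'$. Given $\xi$ and the size of a large $R$, the last term has second moment at most $t^2\|e\|^2/(N|R|)\le2\|e\|^2$. By (A.3), $G-G'$ is therefore small on $\{\xi,\xi'\in A\}$. Proposition A.1 provides a constant $G_0$ such that $G-G_0$ is small on $A$.

Now define
$$\psi=\psi_0-\mathbb E\psi_0(\xi_1),\qquad\mu=G_0+t\,\mathbb E\psi_0(\xi_1),\qquad v^2=N\mathbb E\psi(\xi_1)^2,\qquad\sigma=\sqrt p\,v.$$
Then $\|\psi\|_\infty\le4\eta$, and $a-\mu-p\sum_i\psi(\xi_i)=G-G_0$. Since $b$ is centered,
$$\|b-\psi(\xi)\|\le\|e\|+\sqrt N\,\big|\overline{\psi(\xi)}\big|\qquad\text{on }A.$$
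By (2), both $\|b-\psi(\xi)\|$ and $s-v$ are small on $A$. If $\mathbb P(A)$ exceeds the total probability of the exceptional events, some pool satisfies all these bounds, and so $|v-1|$ is small. This proves the dichotomy and (3.1).

For (3.2), only the second case needs attention. Let $V=\sum_i\psi(\xi_i)/v$. By (3.1) and $\mathbb EV^2=1$, the difference $(a-\mu)/(\sqrt p\,\hat\sigma)-V$ is small on the event that the fit is certified. By the Berry–Esseen theorem, the Kolmogorov distance of $V$ from $N(0,1)$ is at most $C\|\psi\|_\infty/v$. This gives (3.2) after adjusting $C$ and $c$. ∎

## Appendix B. Proof of Theorem 3.2

We will choose a constant $c_0\in(0,1/8]$ and prove the conclusions for $K=\eta^{-c_0}$, with a small number in place of $\delta$. This suffices. Decreasing $K$ only shrinks $\mathcal C$, and for larger $K$ we have $CK\eta^c\ge1$ once $c\le c_0$.

Let $\delta_1\ge\eta$ be the error bound in Theorem 3.1. We may assume its second alternative, since otherwise $\mathbb P(\mathcal C)$ is small. Let $\mathcal C'$ be the part of $\mathcal C$ on which (3.1) holds and $W\le K\hat W$. By Lemma D.4(i),
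$$\mathbb P(\mathcal C\setminus\mathcal C')\le\delta_1+C/K.$$
If $\mathbb P(\mathcal C')\le1/K$, there is again nothing to prove. So assume $\mathbb P(\mathcal C')>1/K$. In particular, $W\le2K^2\sigma$.

Define the symmetric statistic
$$\Gamma=\Big(\mathrm{Err}_t-\mu-\sum_{i\le t}\psi(\xi_i)\Big)\Big/\sigma .$$
Our aim is to show that $\mathbb E\Gamma^2$ is small, with no restriction to $\mathcal C$. On a resample,
$$\sigma\Gamma_S=\Big(T_S-a-\sum_{i\in S}b_i\Big)+\Big(a-\mu-p\sum_{i\le N}\psi(\xi_i)\Big)+\sum_{i\le N}\big(1\{i\in S\}-p\big)\big(b_i-\psi(\xi_i)\big).$$
Put $h=\min(|\Gamma|,1)$. By (C1), (3.1) and (1), we have $\mathbb E_Sh_S\le C\delta_1$ on $\mathcal C'$.

Replacing one argument changes $h$ by at most $J/\sigma+2\delta_1$, where $J$ is defined in Lemma D.4(iii). The mean of this bound is at most
$$CK^2N^{-1/4}+2\delta_1\le C\eta^{1/4}+2\delta_1.$$
Thus Lemma D.3 applies with $\zeta=C(\eta^{1/4}+\delta_1)^{1/7}$, and gives
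$$\mathbb Eh\le CK\eta^{c_2},$$
where $c_2>0$ does not depend on $c_0$. Choose $c_0=\min(1/8,c_2/20)$. For sufficiently small $\eta$, we then have $\mathbb P(|\Gamma|<1)\ge1/2$.

By Lemma D.4(ii) and $\|\psi\|_\infty\le\delta_1\sigma$, we have $\|\Gamma-\mathbb E\Gamma\|_{L^4}\le CK^2$. Together with the last probability bound, this gives $\|\Gamma\|_{L^4}\le CK^2$. Splitting at $|\Gamma|=1$,
$$\mathbb E\Gamma^2\le\mathbb Eh+\|\Gamma\|_{L^4}^2\sqrt{\mathbb Eh}\le CK^5\eta^{c_2/2}\le C\eta^{c_2/4}.$$

It follows that $|\sigma_t/\sigma-1|$ is small, and so is $\Lambda_t\le\sigma^2\mathbb E\Gamma^2/\sigma_t^2$. Moreover,
$$\frac{\mathrm{Err}_t-\mathbb E\,\mathrm{Err}_t}{\sigma}=\frac1\sigma\sum_{i\le t}\psi(\xi_i)+\Gamma-\mathbb E\Gamma.$$
By the Berry–Esseen theorem and Chebyshev's inequality, the left side has small Kolmogorov distance from $N(0,1)$. Finally, $|\hat\sigma/\sigma-1|\le\delta_1$ on $\mathcal C'$. These facts give (3.3) and (3.4). ∎

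## Appendix C. Proof of Theorem 3.3

A diagonal argument shows that (c) implies (d), and Theorem 3.2 shows that (d) implies (b). For the remaining implications, put
$$f=\frac{\mathrm{Err}_t-\mathbb E\,\mathrm{Err}_t}{\sigma_t},\qquad\psi(u)=\mathbb E[f\mid\xi_1=u],\qquad r=f-\sum_{j\le t}\psi(\xi_j).$$
Then $\mathbb Er=0$, $\mathbb Er^2=\mathbb E[rf]=\Lambda_t$ and $t\mathbb E\psi(\xi_1)^2=1-\Lambda_t$. By Lemma D.4, $\|f\|_{L^4}$ is bounded and $\|\psi\|_\infty\le\mathbb EJ/\sigma_t\to0$.

Under a local perturbation, the likelihood ratio of the pool has second moment at most $\exp(\|h\|_\infty^2)$. Hence events of vanishing probability still have vanishing probability after the perturbation. In this appendix, constants may depend on the sequence and on the bound for $h$.

### C.1. Statement (b) implies (c) and (a)

We have $\mathbb E_Sr_S^2\to0$ in probability. Since least squares is an orthogonal projection, its mean squared residual is $o_{\mathbb P}(\sigma_t^2)$. By (1) and (2), also $\|b/\sigma_t-\psi(\xi)\|\to0$ and $\hat\sigma/\sigma_t\to1$ in probability. These facts give (C1) and (C2) for each fixed $\eta$. Lemma D.4(i) completes the proof of (c).

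Under any local perturbation, $\mathbb E|r|\to0$ by the Cauchy–Schwarz inequality, and the variance of $\psi(\xi_1)$ changes by a factor $1+O(N^{-1/2})$. The centered law of $f$ therefore tends to $N(0,1)$. Also, $\hat\sigma/\sigma_t\to1$ still holds in probability. This proves (a) and the last sentence of the theorem.

### C.2. Statement (a) implies (b)

**Step 1: the mean responds linearly to perturbations.** Fix a uniformly bounded sequence $h=h_N$ of centered functions. For $z\in\mathbb C$, let
$$M(z)=\prod_{j\le t}\big(1+zh(\xi_j)/\sqrt N\big),\qquad u_N(z)=\mathbb E[fM(z)].$$
We have $\mathbb E|M(z)|^2\le e^{C|z|^2}$. For real $z$ and large $N$, $M(z)$ is the likelihood ratio of $t$ draws from a local perturbation $P_z$.

Under $P_z$, a locally consistent estimator is close both to the law of $f$ under $P$ and to the law of $f-u_N(z)$ under $P_z$. So the distance between these two laws tends to zero.

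From any subsequence, extract a further one along which $f$ converges in law, with characteristic function $\chi$. Choose a real $\lambda\ne0$ with $\chi(\lambda)\ne0$. By Montel's theorem, we may also assume that $u_N(z)$ and $\mathbb E[e^{\mathrm i\lambda f}M(z)]$ converge locally uniformly to entire functions $u$ and $v$. The preceding paragraph gives
$$v(z)=\chi(\lambda)e^{\mathrm i\lambda u(z)}$$
for real $z$, and hence for all $z$. Since $|v(z)|\le e^{C|z|^2}$, we get $\operatorname{Re}(\mathrm i\lambda u(z))=O(1+|z|^2)$ as an upper bound. By the Borel–Carathéodory inequality, $u$ is a polynomial of degree at most two.

For real $z$, the derivative $u_N'(z)$ is the covariance under $P_z$ of $f$ with the score
$$\sum_{j\le t}\frac{h(\xi_j)}{\sqrt N+zh(\xi_j)}.$$
The score has variance at most $(1+o(1))\|h\|_\infty^2$. The variance of $f$ under $P_z$ tends to one, because the two centered laws have the same limit and $\mathbb E[|f|^3M(z)]\le\|f\|_{L^4}^3\|M(z)\|_{L^4}$ is bounded. Hence $u'$ is bounded on $\mathbb R$, and so $u(z)=zu'(0)$.

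Now $\mathbb E[rM(z)]=u_N(z)-zu_N'(0)$. We conclude that $\mathbb E[rM(z)]\to0$ along the full sequence, for every $z\in\mathbb C$. Taylor expansion and the law of large numbers give
$$M(\mathrm i)=\exp\Big(\mathrm iN^{-1/2}\sum_{j\le t}h(\xi_j)+\tfrac p2\mathbb Eh(\xi_1)^2+o_{\mathbb P}(1)\Big),$$
with a bounded remainder. Therefore
$$\mathbb E\Big[r\exp\Big(\mathrm iN^{-1/2}\sum_{j\le t}h(\xi_j)\Big)\Big]\to0. \tag{C.1}$$

**Step 2: the remainder is asymptotically orthogonal to every plurality vote.** We claim that
$$\varepsilon_N:=\sup_{x,y}|\mathbb E[rI_{x,y}]|\to0.$$
Take any sequence $(x_N,y_N)$, and put
$$Z_N=\frac{t}{\sqrt N}\big(\bar Q_t(x_N)-\vartheta(x_N)\big),\qquad o_{N,l}=\frac t{\sqrt N}\Big(\vartheta_l(x_N)-\max_{l'}\vartheta_{l'}(x_N)\Big).$$
Along a further subsequence of any subsequence, $y_N$ is constant, $p$ and $\vartheta(x_N)$ converge, $o_{N,l}\to o_l\in[-\infty,0]$, and $(r,Z_N)$ converges in law to some $(r_\infty,Z)$. The vector $Z$ is Gaussian, and $\max_lo_l=0$.

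Apply (C.1) to linear functions of $Q_j(x_N)-\vartheta(x_N)$. Since $\mathbb Er^2\le1$, we obtain $\mathbb E[r_\infty e^{\mathrm i\langle w,Z\rangle}]=0$ for all $w\in\mathbb R^k$. Hence $\mathbb E[r_\infty\mid Z]=0$.

The plurality label maximizes $Z_{N,l}+o_{N,l}$. Labels with finite $o_l$ have equal limiting vote probabilities, at least $1/k$, so the differences between their coordinates of $Z$ have positive variance. Thus $Z_l+o_l$ almost surely has a unique maximizer. It follows that $I_{x_N,y_N}$ converges, jointly with $r$, to a function of $Z$. Hence $\mathbb E[rI_{x_N,y_N}]\to0$, which proves the claim.

**Step 3: integration over test points.** Lemma D.4(ii) also gives $|\mathbb E[rI_{x,y}]|\le Ce^{-2\sqrt Nm(\vartheta(x))}$. Taking the geometric mean of the two bounds,
$$\Lambda_t=\frac1{\sigma_t}\int\mathbb E[rI_{x,y}]\,d\nu\le C\sqrt{\varepsilon_N}\,\frac W{\sigma_t}\to0.\qquad∎$$

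## Appendix D. Technical lemmas

**Lemma D.1 (Affine functions of a resample).** *There is $c_1>0$ with the following property. If $R$ is large, $a\in\mathbb R$, $d\in\mathbb R^N$, $u\ge0$ and $\mathbb P(|a+\sum_{i\in S_R}d_i|>u)<c_1$, then*
$$|a+t\bar d_R|+\|d-\bar d_R\|_R\le Cu.$$

*Proof.* The multiplicities $(w_i)_{i\in R}$ of $S_R$ are exchangeable and sum to $t$. They satisfy $\mathbb Ew_i^4\le C$, by the corresponding binomial moment bound. They also satisfy $\mathbb P(w_i=0)\ge p_0/2$ and $\mathbb Ew_i\ge p_0$, so $\operatorname{var}w_i\ge p_0^3/2$.

Let $Y=a+\sum_{i\in R}w_id_i$ and $d'=d-\bar d_R$. Then
$$\mathbb EY=a+t\bar d_R,\qquad\operatorname{var}Y=\frac{|R|}{|R|-1}\operatorname{var}(w_i)\,\|d'\|_R^2 .$$
Expand $\mathbb E(\sum_iw_id_i')^4$ according to which indices coincide. Each mixed moment of the weights is at most $\mathbb Ew_i^4$. Each sum over distinct indices is a fixed polynomial in the power sums of $d'$. Since $\sum_{i\in R}d_i'=0$, only $\|d'\|_R^4$ and $\sum_{i\in R}d_i'^4$ survive. So the fourth central moment of $Y$ is at most $C\|d'\|_R^4$.

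Hence $\mathbb EY^4\le C(\mathbb EY^2)^2$. Unless $Y=0$, the Paley–Zygmund inequality gives $\mathbb P(Y^2>\mathbb EY^2/4)\ge c_1$. The hypothesis thus forces $\mathbb EY^2\le4u^2$. ∎

**Lemma D.2 (Reverse hypercontractivity).** *Let $(Z_i^1,\dots,Z_i^L)$ be independent over finitely many $i$. Suppose the law of each tuple dominates $\theta$ times the product of its marginals, where $0<\theta<1$. Put $Z^l=(Z_i^l)_i$ and $\kappa=2L^2/\theta^2$. Then, for measurable sets $B_l$,*
$$\mathbb P(Z^l\in B_l\text{ for all }l)\ge\prod_l\mathbb P(Z^l\in B_l)^\kappa .$$

*Proof.* We prove $\mathbb E\prod_lg_l(Z^l)^\kappa\ge\prod_l(\mathbb Eg_l(Z^l))^\kappa$ for bounded $g_l\ge0$. By integrating out one $i$ at a time, it suffices to treat a single tuple. We may assume $\mathbb Eg_l=1$.

Write $u_l=g_l-1$, let $u_l^\pm$ be its positive and negative parts, and put $A_\pm=\sum_l\mathbb E(u_l^\pm)^2$. For $u\ge-1$,
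$$(1+u)^\kappa\ge1+\kappa u+(\kappa-1)(u^-)^2+\tfrac12\kappa(\kappa-1)(u^+)^2 .$$
For $u\ge0$ this is Taylor's formula. For $u<0$ it follows from Bernoulli's inequality applied to $(1+u)^{\kappa-1}$. Under the product of the marginals, the mean of $\prod_lg_l^\kappa$ is therefore at least
$$1+(\kappa-1)\big(A_-+\kappa A_+/2\big)\ge1+\kappa\sqrt{\kappa/2}\,\sqrt{A_+A_-}.$$

Pointwise, $\prod_lg_l\ge(1+\sum_lu_l^+)(1-\sum_lu_l^-)$. Under any law with the given marginals, the Cauchy–Schwarz inequality thus gives $\mathbb E\prod_lg_l\ge1-L\sqrt{A_+A_-}$. Since $x^\kappa\ge1+\kappa(x-1)$, the mean of $\prod_lg_l^\kappa$ under that law is at least $1-\kappa L\sqrt{A_+A_-}$.

The actual law is a mixture of the product law, with weight $\theta$, and another law with the same marginals. As $\theta\sqrt{\kappa/2}=L$, the mean under the mixture is at least one. ∎

**Lemma D.3 (A zero–one law for resample averages).** *Resample without replacement. Let $h:\Omega^t\to[0,1]$ and $J:\Omega^t\to[0,\infty)$ be statistics such that replacing any one argument of $x\in\Omega^t$ changes $h(x)$ by at most $J(x)$. If $0<\zeta\le1/2$ and $\mathbb EJ\le\zeta^7$, then*
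$$\mathbb P(\mathbb E_Sh_S\le\zeta)\cdot\mathbb Eh\le2\zeta^c .$$

*Proof.* Put $U=\mathbb E_Sh_S$, $U_i=\mathbb E_S[h_S\mid i\notin S]$ and $D_i=U-U_i$. Note that $U_i$ does not depend on $\xi_i$. If $i\in S$, exchange it for a uniform index outside $S$. This turns a uniform resample into a uniform resample avoiding $i$, so $\max_i|D_i|\le\mathbb E_SJ_S$.

We next use the argument behind the level-one inequality (Talagrand, 1996). For a unit vector $w$, let $Y=\sum_iw_i(1\{i\in S\}-p)$. Then $(1-p)\langle w,D\rangle=\mathbb E_S[h_SY]$.

The inclusion indicators are negatively associated (Joag-Dev and Proschan, 1983). Hence, for coefficients of one sign, their exponential moments are at most those of independent indicators. Splitting $w$ by sign and using the Cauchy–Schwarz inequality and Hoeffding's lemma gives $\mathbb E_Se^{\lambda Y}\le e^{\lambda^2/4}$. For $U>0$, Jensen's inequality now yields
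$$\exp\big(\lambda\mathbb E_S[h_SY]/U\big)\le e^{\lambda^2/4}/U.$$
Put $V=U+\zeta$ and $\ell=\log(1/\zeta)$. Optimizing over $\lambda$ and $w$,
$$\|D\|^2\le CU^2\log(1/U)\le C\min(V^2\ell,1).$$

For $|\theta|\le1$, let $F=V^\theta$ and $F_i=(U_i+\zeta)^\theta$. Write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Sub-additivity of entropy and its variational formula (Boucheron, Lugosi and Massart, 2013, Chapter 4) give
$$\operatorname{Ent}F\le\mathbb E\sum_i\big[F\log(F/F_i)-F+F_i\big]\le\mathbb E\sum_i\frac{(F-F_i)^2}{F_i}.$$

When $\max_i|D_i|\le\zeta/2$, the last sum is at most $C\theta^2F\|D\|^2/V^2\le C\theta^2\ell F$. The complementary event has probability at most $2\zeta^6$. On it, the bounds $|F-F_i|\le|\theta|\zeta^{-2}|D_i|$ and $F_i\ge\zeta$ show that the sum is at most $C\theta^2\zeta^{-5}$. Since $\mathbb EF\ge\zeta$, there is a constant $C_1\ge1$ such that
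$$\operatorname{Ent}(V^\theta)\le C_1\theta^2\ell\,\mathbb EV^\theta .$$

As in Herbst's argument, this says that the derivative of $\theta^{-1}\log\mathbb EV^\theta$ is at most $C_1\ell$. Integrating from $-\theta$ to $\theta$ gives
$$\mathbb EV^\theta\cdot\mathbb EV^{-\theta}\le\zeta^{-2C_1\theta^2}.$$
Take $\theta=1/(4C_1)$. Since $\mathbb EV^\theta\ge\mathbb EU=\mathbb Eh$ and $\mathbb EV^{-\theta}\ge(2\zeta)^{-\theta}\mathbb P(U\le\zeta)$, the lemma follows with $c=\theta/2$. ∎

**Lemma D.4 (Properties of plurality votes).** *The following hold for every ensemble and every $\nu$.*

*(i) $\mathbb E[\hat W/W]\le C$ and $\mathbb E[W/\hat W]\le C$.*

*(ii) $\|I_{x,y}-\mathbb EI_{x,y}\|_{L^4}\le Ce^{-2\sqrt Nm(\vartheta(x))}$, and $\|\mathrm{Err}_t-\mathbb E\,\mathrm{Err}_t\|_{L^4}\le CW$.*

*(iii) Let $J=\nu\{(x,y):m(\bar Q_t(x))\le2/t\}$. Replacing one classifier changes $\mathrm{Err}_t$ by at most $J$, and $\mathbb EJ\le CN^{-1/4}W$.*

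*Proof.* By Hoeffding's lemma, for $n\in\{t,N\}$ and every $x$,
$$\mathbb E\exp\big(16\sqrt N\,\|\bar Q_n(x)-\vartheta(x)\|_\infty\big)\le C. \tag{D.1}$$

(i) Let $\nu'$ be the probability measure with density $W^{-1}e^{-\sqrt Nm(\vartheta(x))}$ relative to $\nu$. Put $\Delta(x)=\sqrt N[m(\bar Q_N(x))-m(\vartheta(x))]$. Then $\hat W/W=\int e^{-\Delta}d\nu'$, and Jensen's inequality gives $W/\hat W\le\int e^{\Delta}d\nu'$. Since $m$ is 2-Lipschitz for the supremum norm, (D.1) bounds both expectations.

(ii) Let $E_x$ be the event $\|\bar Q_t(x)-\vartheta(x)\|_\infty\ge m(\vartheta(x))/2-1/t$. By (D.1),
$$\mathbb P(E_x)\le Ce^{-8\sqrt Nm(\vartheta(x))}.$$
Outside $E_x$, the most probable label leads by more than two votes, so $I_{x,y}$ is constant there. This proves the first bound. Minkowski's inequality gives the second.

(iii) Replacing one vote cannot erase a lead of more than two, which proves the first assertion. If $m(\bar Q_t(x))\le2/t$, then some two labels have a combined count $n\ge t/k$, and their counts differ by at most two. For a fixed pair of labels, given $n$, the count of the first is binomial. By Stirling's formula, it lies within one of $n/2$ with probability at most $C/\sqrt n$, whatever its success probability.

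A near tie at $x$ also implies $E_x$. Its probability is therefore at most
$$C\min\big(N^{-1/2},\,e^{-8\sqrt Nm(\vartheta(x))}\big)\le CN^{-1/4}e^{-\sqrt Nm(\vartheta(x))}.$$
Integration over $\nu$ completes the proof. ∎
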